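# The Limits of Being Smoothly Multicalibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Stavropoulos, Talwar and Tankala [GSTT26] showed that the lower distance to calibration equals an earth mover's distance, and that both are within a factor of 2 of the smooth calibration error. We determine how far this characterization extends when calibration is required on $k$ overlapping groups.

- **Two groups break the constant-factor equivalence.** We construct two distributions that look identical on each group. One is $O(\varepsilon^2)$-close to multicalibration and the other is $\Omega(\varepsilon)$-far, so every measure computed group by group loses a square. Smooth calibration error loses no more than this. A linear relation holds exactly when the membership patterns are linearly independent.
- **The two distances separate.** For every family of groups we compute the exact worst-case ratio $\chi$ of the lower distance to the earth mover's distance. It is 1 for independent patterns, linear in $k$ for two equal-sized categorical attributes, exponential for three, and $k^{(1/2+o(1))k}$ for unrestricted groups.
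- **The same number controls the upper distance and auditing.** For unrestricted groups, estimating the lower distance to within $\varepsilon$ has sample complexity $k^{(1/2+o(1))k}/\varepsilon^2$. The hard distributions have at most $k+1$ support points.

## 1 Introduction

Suppose a predictor $p$ estimates the probability of a binary label $y$, on a population that contains several groups. *Multicalibration* [HKRR18] asks that $\mathbf E[y\mid p]=p$ hold inside every group. Trained models do not meet this requirement exactly, so one reports an error. The usual recipe is to compute a calibration error on each group and combine the results (see, e.g., [HDNS24]).

For one group, such a report has an operational meaning. Smooth calibration error [KF08] is, up to constants, the cost of the cheapest repair of the predictions that is consistent with the data [BGHN23]. The recent work [GSTT26] explains this in two steps. Smooth calibration error is a transport cost when both predictions and labels may move, and an exchange argument shows that moving labels never helps.

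With several groups, a single repair must serve all of them. This raises two questions:

- If each group can be repaired cheaply, can they all be repaired cheaply at once?
- Does it remain true that moving labels never helps?

Both answers are negative for two overlapping groups. We quantify both failures with lower bounds and matching upper bounds.

### 1.1 Preliminaries

A *prediction-label distribution* (PLD) is a distribution on $[0,1]\times\{0,1\}$ [GSTT26]. We add group memberships to it.

**Definition 1.1 (Grouped PLD).** The *type* of an individual is the vector $x\in\{0,1\}^k$ of its group memberships. A family of groups is described by its set $T$ of possible types. Individuals in no group are unconstrained, so we assume $T\subseteq T_k:=\{0,1\}^k\setminus\{0\}$.

A *grouped PLD* is a distribution $\mu$ on $T\times[0,1]\times\{0,1\}$. It is *multicalibrated* if, for every bounded measurable $\phi$,
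$$\int x\,\phi(p)(y-p)\,d\mu=0\in\mathbb R^k. \tag{1}$$

**Definition 1.2 (Error measures).** With $\psi$ ranging over 1-Lipschitz functions $[0,1]\to[-1,1]$, the *smooth multicalibration error* is
$$\mathsf{smMC}(\mu)=\sum_{i=1}^k\sup_\psi\ \mathbf E_\mu[x_i\,\psi(p)(y-p)].$$
A *plan* is a joint law of $(x,p,y,q,y')$ in which $(x,p,y)\sim\mu$ and $(x,q,y')$ is multicalibrated. Its cost is $\mathbf E|p-q|+\mathbf E|y-y'|$.

- The *earth mover's distance to multicalibration*, $\mathsf{dEMM}(\mu)$, is the infimum cost of a plan.
- The *lower distance*, $\underline{\mathsf{dMC}}(\mu)$, is the infimum over plans with $y'=y$.
- The *upper distance*, $\overline{\mathsf{dMC}}(\mu)$, further requires $q$ to be a randomized function of $(x,p)$.

Clearly $\mathsf{dEMM}\le\underline{\mathsf{dMC}}\le\overline{\mathsf{dMC}}$. Replacing the sum in $\mathsf{smMC}$ by a maximum changes it by a factor of at most $k$.

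As in [BGHN23], the lower distance is the infimum, over feature spaces consistent with $\mu$, of the $\ell_1$ distance to a multicalibrated predictor. To realize a plan, use $(x,p,q)$ as the feature.

We extend these definitions homogeneously to finite measures and write $|\mu|$ for total mass. Mass $m$ at $(x,p,y)$ has *residual* $m(y-p)$ and *group residual* $m(y-p)x$. To *give type $x$ residual $z$ at $p$* means to place mass $z/(1-p)$ at $(x,p,1)$ if $z>0$, and mass $|z|/p$ at $(x,p,0)$ if $z<0$.

We use three immediate facts about $\underline{\mathsf{dMC}}$:

- It is subadditive, because (1) is linear.
- It is at most $\int|y-p|\,d\mu\le|\mu|$, by taking $q=y$.
- Moving predictions at cost $c$ changes it by at most $c$.

**Definition 1.3 (Condition numbers).** A *basis* is a set $B\subseteq T$ that is a linear basis of $\operatorname{span}T$. Let $[v]_B$ be the coordinate vector of $v$ in $B$. Define a norm on $\operatorname{span}T$ by $\|v\|_T=\max_B\|[v]_B\|_1$, and put
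$$\chi(T)=\max_{x\in T}\|x\|_T,\qquad H(T)=\max_{v\ne0}\frac{\|v\|_T}{\|v\|_1}.$$

We omit $T$ when it is clear. Finally, $T^+=(T\times\{0,1\})\cup\{(0,1)\}$ is the family obtained by adding one unrestricted group. In particular, $T_k^+=T_{k+1}$.

### 1.2 Prior Work

#### 1.2.1 Distance to Calibration

For $k=1$, the first three measures of Definition 1.2 are the smooth calibration error $\mathsf{smCE}$, the earth mover's distance to calibration $\mathsf{dEMC}$, and the lower distance $\underline{\mathsf{dCE}}$.

**Theorem 1.4 ([GSTT26, Lemmas 2.5 and 2.6]).** Every PLD satisfies
$$\tfrac12\,\mathsf{smCE}\le\mathsf{dEMC}=\underline{\mathsf{dCE}}\le2\,\mathsf{smCE}.$$

The comparison between $\mathsf{smCE}$ and $\underline{\mathsf{dCE}}$ was first proved in [BGHN23]. That paper also bounds the upper distance by $4\sqrt{\underline{\mathsf{dCE}}}$, and shows that $O(\varepsilon^{-2})$ samples suffice to estimate $\mathsf{smCE}$. In contrast, estimating the upper or true distance takes a number of samples that grows with the support [GSTT26, Qia26]. All of these results concern a single group.

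#### 1.2.2 Distance to Multicalibration

Multicalibration with Lipschitz weights was studied in [GKSZ22]. Applying Theorem 1.4 to each group gives $\mathsf{smMC}\le2k\cdot\mathsf{dEMM}$. Our subject is the converse.

The closest earlier work is by Derhake, Devic, Hansen, Liu and Sharan [DDH+25]. They study the *true* distance to multicalibration, where the repair is a deterministic predictor on a fixed domain. They show that it can be large when the worst-group distance is small. They also show that it is discontinuous in the label distribution, and hence cannot be audited.

A large true distance does not imply a large lower distance, even for one group. These examples therefore do not decide whether Theorem 1.4 extends. The lower distance turns out to behave differently: it is polynomially related to the group-wise errors, and it can be estimated.

Our parameters come from linear programming. $H$ is a Hoffman-type constant [Hof52], and $\chi$ is an $\ell_1$ form of circuit imbalance [ENV22]. Lemma 3.2 is a standard proximity argument from that area. To evaluate the parameters we use the following result.

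**Theorem 1.5 (Alon and Vũ [AV97]).** The largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.

### 1.3 Our Results

The table compares one group with $k$ unrestricted groups. Each occurrence of $\Lambda$ denotes a quantity of size $k^{(1/2+o(1))k}$. Every bound in the last column is attained up to the $o(1)$ term.

| | One group | $k$ groups |
|---|---|---|
| Lower distance, given smooth error $s$ | $2s$ | $\sqrt{\Lambda s}$ |
| Lower distance, given earth mover's distance $e$ | $e$ | $\Lambda e$ |
| Upper distance, given lower distance $\ell$ | $4\sqrt\ell$ | $\Lambda\sqrt\ell$ |
| Samples to estimate the lower distance | $\Theta(\varepsilon^{-2})$ | $\Lambda\varepsilon^{-2}$ |

The square root in the first row already appears for two groups. The second row comes from an exact formula that holds for every family.

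## 2 Technical Overview

We now state the results in full and explain the ideas behind them.

### 2.1 A Quadratic Barrier for Group-wise Measures

Call a measure *group-wise* if it depends only on the mass and the PLD of each group. This covers $\mathsf{smMC}$, every other weighted multicalibration error over the groups, and worst-group ECE.

**Theorem 2.1.** Let the groups be $G_1$, $G_2$ and the whole population. For each $\varepsilon\in(0,1/4]$ there are grouped PLDs $\mu,\mu'$ on which every group-wise measure agrees, although
$$\underline{\mathsf{dMC}}(\mu')\le\tfrac23\varepsilon^2,\qquad \mathsf{dEMM}(\mu)\ge\tfrac13\varepsilon .$$
The lower bound persists if plans may also change a type $x$ to $x'$ at cost $\|x-x'\|_1$.

Each distribution has four support points. We display only membership in $G_1$ and $G_2$.

| Mass | $p$ | $y$ | Type in $\mu$ | Type in $\mu'$ |
|---|---|---|---|---|
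| $\frac23(1-\varepsilon)$ | $\varepsilon$ | 0 | 10 | 10 |
| $\frac13(1-2\varepsilon)$ | $2\varepsilon$ | 0 | 01 | 01 |
| $\frac23\varepsilon$ | $\varepsilon$ | 1 | 11 | 10 |
| $\frac23\varepsilon$ | $\varepsilon$ | 1 | 00 | 01 |

In both, $G_1$ is calibrated, and $G_2$ is repaired by moving its few positives a distance $\varepsilon$. In $\mu$, however, the two groups have the *same* positives. At every nonzero prediction value, they must therefore have equally many negatives. Since $G_1$ has a surplus of negatives of mass $1/3$, that surplus must move to prediction 0.

The square root is the worst that can happen, and it requires predictions near 0 or 1.

**Theorem 2.2.** For every $T$, every grouped PLD $\mu$ and every $\gamma\in(0,1/2]$,
$$\underline{\mathsf{dMC}}(\mu)\le\frac{4H}{\gamma}\,\mathsf{smMC}(\mu)+2\gamma\Pr\big[p\notin[\gamma,1-\gamma]\big].$$
In particular, $\underline{\mathsf{dMC}}(\mu)\le6\sqrt{H\cdot\mathsf{smMC}(\mu)}$.

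The proof sweeps across $[0,1]$, holding mass in a queue until it can be released in batches whose group residuals cancel. The difficulty is that moving a point changes its residual, and $H$ could amplify that change. We avoid this by writing $\mu=(1-p)\mu+p\mu$ and sweeping the two parts in opposite directions. All residuals in a batch can then be scaled by a common factor, which preserves their cancellation.

We next identify the families for which the equivalence in Theorem 1.4 survives.

**Theorem 2.3.** If $T$ is linearly independent, then $\underline{\mathsf{dMC}}\le4H\cdot\mathsf{smMC}$. Otherwise, for every $\varepsilon\in(0,1/4]$, some grouped PLD over $T$ has $\mathsf{smMC}=O_T(\varepsilon^2)$ and $\mathsf{dEMM}=\Omega_T(\varepsilon)$.

For independent $T$, condition (1) just says that each type is calibrated. The linear relation thus holds only when multicalibration reduces to calibration on disjoint sets.

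The dependence on $H$ is also necessary, at the price of one additional group.

**Theorem 2.4.** For every $T$ and $\varepsilon\in(0,1/4]$, some grouped PLD over $T^+$, with predictions in $\{\varepsilon,2\varepsilon\}$, has $\mathsf{smMC}\le2\varepsilon^2/H(T)$ and $\mathsf{dEMM}\ge\varepsilon/8$.

This instance matches both the square-root bound and, with $\gamma=\varepsilon$, the factor $H/\gamma$.

### 2.2 Lower Distance and Earth Mover's Distance

**Theorem 2.5.** For every $T$,
$$\sup_{\mu:\ \mathsf{dEMM}(\mu)>0}\ \frac{\underline{\mathsf{dMC}}(\mu)}{\mathsf{dEMM}(\mu)}=\chi(T).$$
Moreover, $\chi(T)=1$ if $T$ is linearly independent, and $\chi(T)\ge2$ otherwise.

The exchange argument of [GSTT26] replaces a label flip by a movement of predictions. With overlapping groups, the type in which the flip occurred may have no suitable mass to move. Other types must compensate, and $\chi$ is the worst exchange rate.

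**Proposition 2.6.**

(a) Both $\chi(T_k)$ and $H(T_k)$ equal $k^{(1/2+o(1))k}$. The upper bound holds for every $T\subseteq T_k$.

(b) If the groups are the values of two attributes with $a\le b$ values, and all combinations are possible, then $\chi=2a-1$.

(c) For three such attributes with $a\ge2$ values each, $\chi\ge2^{a-2}$.

### 2.3 Upper Distance and Estimation

**Theorem 2.7.** Every grouped PLD over $T$ satisfies $\overline{\mathsf{dMC}}\le4\chi(T)\sqrt{\mathsf{dEMM}}$. For every $0<\varepsilon\le1/(2\chi(T))$, some grouped PLD over $T^+$ has $\underline{\mathsf{dMC}}\le2\varepsilon^2$ and $\overline{\mathsf{dMC}}\ge\chi(T)\varepsilon/6$.

An auditor that uses whole types is not subject to Theorem 2.1. Its sample complexity is governed by $\chi$.

**Theorem 2.8.** The empirical distribution $\hat\mu$ of $n$ samples $(x,p,y)\sim\mu$ satisfies
$$\mathbf E\,\big|\underline{\mathsf{dMC}}(\hat\mu)-\underline{\mathsf{dMC}}(\mu)\big|\le3\sqrt{\chi|T|/n}.$$
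Conversely, let $T$ be linearly dependent and $0<\varepsilon\le1/16$. Distinguishing multicalibrated distributions from those with $\mathsf{dEMM}\ge\varepsilon$, with success probability $2/3$, requires $\Omega(\chi/\varepsilon^2)$ samples. This holds even if $p\equiv1/2$ and the support has at most $k+1$ points.

The two bounds differ by a factor $O(|T|)\le O(2^k)$. For $T_k$, they give the sample complexity $k^{(1/2+o(1))k}/\varepsilon^2$.

Deleting mass $\delta$ can raise the lower distance by order $\chi\delta$, which might suggest that $\chi^2$ samples are needed. The linear dependence arises because perturbations that are small in *relative* terms are not amplified.

## 3 Smooth Error Approximates Lower Distance Only Quadratically

All lower bounds in this section use one certificate.

**Lemma 3.1.** Let $\mu$ be a finite measure and $w\in\mathbb R^k$. Suppose that $|\langle w,x\rangle|\le1$ on the support of $\mu$, and that every support point with $\langle w,x\rangle\ne0$ has $y=0$ and $p\ge\varepsilon>0$. Then
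$$\mathsf{dEMM}(\mu)\ge\varepsilon\int\langle w,x\rangle\,d\mu .$$

*Proof.* Put $\phi(p)=\min\{1,\varepsilon/p\}$, with $\phi(0)=1$, and let $f(p,y)=\phi(p)(p-y)$. Then $f(p,0)=\min\{p,\varepsilon\}$ and $|f(q,1)-f(q,0)|\le1$. Hence
$$|f(q,y')-f(p,0)|\le|p-q|+|y'|.$$
Along any plan, the function $h=\langle w,x\rangle f(p,y)$ therefore changes by at most the cost paid. Its integral starts at $\varepsilon\int\langle w,x\rangle\,d\mu$, and by (1) it ends at 0. ∎

### 3.1 Proof of Theorem 2.1

Take $\mu,\mu'$ from the table. Their negatives coincide. In both, each of $G_1$ and $G_2$ has positives of mass $2\varepsilon/3$ at prediction $\varepsilon$, and the whole population has positives of mass $4\varepsilon/3$ there. So all group-wise measures agree.

In $\mu'$, move the positives of type 01 from $\varepsilon$ to $2\varepsilon$, at cost $2\varepsilon^2/3$. Type 10 has label mean $\varepsilon$ and type 01 has label mean $2\varepsilon$, so the result is multicalibrated.

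For $\mu$, apply Lemma 3.1 with $\langle w,x\rangle=x_1-x_2$. The integral is $\frac23(1-\varepsilon)-\frac13(1-2\varepsilon)=\frac13$. Finally, $|f|\le1$, so changing $x$ to $x'$ changes $h$ by at most $\|x-x'\|_1$. The same certificate thus covers changes of type. ∎

### 3.2 Proof of Theorem 2.2

We first show that a small group residual is always carried by a small part of the mass.

**Lemma 3.2.** Let $x_1,\dots,x_N\in T$, with repetitions allowed. Let $z_1,\dots,z_N\in\mathbb R$ and $v=\sum_jz_jx_j$. There is $\theta\in[0,1]^N$ with
$$\sum_j\theta_jz_jx_j=v,\qquad\sum_j\theta_j|z_j|\le\|v\|_T.$$

*Proof.* Among the $\theta\in[0,1]^N$ satisfying the equality, choose one that minimizes $\sum_j\theta_j|z_j|$. Let $J=\{j:\theta_jz_j\ne0\}$ and
$$P=\Big\{\lambda\in\mathbb R_{\ge0}^J:\ \sum_{j\in J}\lambda_jz_jx_j=v\Big\}.$$
If $P$ were unbounded, some nonzero $d\in\mathbb R^J_{\ge0}$ would satisfy $\sum_j d_jz_jx_j=0$. Subtracting a small multiple of $d$ from $\theta$ would then contradict minimality.

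So $P$ is a polytope containing $\theta|_J$, and $\sum_j\lambda_j|z_j|$ is maximized at a vertex $\lambda$. At a vertex, the $x_j$ with $\lambda_j>0$ are linearly independent. Extending them to a basis $B$ gives
$$\sum_j\theta_j|z_j|\le\sum_j\lambda_j|z_j|=\|[v]_B\|_1\le\|v\|_T.\qquad∎$$

Define the cumulative group residual $F(t)=\mathbf E[x(y-p)\mathbf 1[p\le t]]$. The function $\psi_i(p)=\int_p^1\operatorname{sign}F_i(t)\,dt$ is 1-Lipschitz and bounded by 1. By Fubini's theorem,
$$\int_0^1\|F(t)\|_1\,dt=\sum_i\mathbf E[x_i\psi_i(p)(y-p)]\le\mathsf{smMC}(\mu). \tag{2}$$

*Proof of Theorem 2.2.* We may assume that $\mu$ has finite support. Indeed, rounding predictions towards $1/2$ on a fine grid changes both error measures arbitrarily little, and does not increase $\Pr[p\notin[\gamma,1-\gamma]]$.

Let $\mu^\to$ and $\mu^\leftarrow$ have densities $1-p$ and $p$ with respect to $\mu$. We will show that
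$$\underline{\mathsf{dMC}}(\mu^\to)\le\frac{2H}\gamma\,\mathsf{smMC}(\mu)+2\gamma\Pr[p<\gamma]. \tag{3}$$

**The sweep.** Visit the prediction values $t<1$ in increasing order, maintaining a queue of pieces of $\mu$. At $t$, add the atoms with prediction $t$ and apply Lemma 3.2 to the residuals in the queue. Keep the fractions $\theta_j$ and *release* the rest.

The pieces released at $t$ have total group residual 0. By induction, the queue has group residual $F(t)$, and the absolute values of its residuals sum to at most $H\|F(t)\|_1$.

Release whatever remains at time 1. Atoms with $p=1$ can be ignored, since they have no mass in $\mu^\to$. A piece with prediction $p$, residual $z$ and release time $q$ waits in the queue during $[p,q)$. Hence (2) gives
$$\sum_{\text{pieces}}|z|(q-p)\le H\int_0^1\|F(t)\|_1\,dt\le H\cdot\mathsf{smMC}(\mu). \tag{4}$$

**The plan.** Consider a piece of $\mu$-mass $m$, so that $z=m(y-p)$. Its mass in $\mu^\to$ is $m(1-p)$.

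- If $y=1$, move all of this mass to $q$. The cost is $|z|(q-p)$.
- If $y=0$ and $p>0$, move mass $mp(1-q)/q$ to $q$, and move the remaining mass $m(q-p)/q$ to 0. The cost is $|z|(2-q)(q-p)/q\le2|z|(q-p)/q$.
- If $y=0$ and $p=0$, leave the piece in place.

In each case the piece contributes residual exactly $(1-q)z$ at $q$, and no residual elsewhere. For $q<1$, the group residuals of the pieces released at $q$ cancel. For $q=1$, the factor $1-q$ vanishes. The resulting measure is therefore multicalibrated.

**The cost.** A piece with $y=0$ and $p<\gamma$ costs at most $2|z|\le2\gamma m$. Every other piece costs at most $2|z|(q-p)/\gamma$. Together with (4), this proves (3).

The reflection $(p,y)\mapsto(1-p,1-y)$ gives the same bound for $\mu^\leftarrow$, with $\Pr[p>1-\gamma]$ in place of $\Pr[p<\gamma]$. Subadditivity now yields the first claim.

For the second claim, write $s=\mathsf{smMC}(\mu)$ and take $\gamma=\sqrt{2Hs}$. If this exceeds $1/2$, the claim is trivial. If $s=0$, let $\gamma\to0$. ∎

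### 3.3 Tightness of the Bound

*Proof of Theorem 2.3.* First let $T$ be independent. Let $\mu_x$ be the restriction of $\mu$ to type $x$, and let $Z_x(t)$ be its residual on $\{p\le t\}$. Writing $\psi(p)=\psi(1)-\int_p^1\psi'$ shows that
$$\mathsf{smCE}(\mu_x)\le|Z_x(1)|+\int_0^1|Z_x(t)|\,dt.$$
The $Z_x(t)$ are the coordinates of $F(t)$ in the basis $T$, so $\sum_x|Z_x(t)|\le H\|F(t)\|_1$. Constant test functions give $\|F(1)\|_1\le\mathsf{smMC}(\mu)$. Repairing each type separately, Theorem 1.4 and (2) give
$$\underline{\mathsf{dMC}}(\mu)\le2\sum_x\mathsf{smCE}(\mu_x)\le4H\cdot\mathsf{smMC}(\mu).$$

Now let $T$ be dependent, and let $C\subseteq T$ be a minimal dependent set. It has a relation $\sum_{x\in C}c_xx=0$, unique up to scale, with all $c_x\ne0$. Distinct nonzero binary vectors are not parallel, so $|C|\ge3$. After a change of sign, there are distinct $a,b\in C$ with $c_a,c_b<0$.

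Give each $x\in C\setminus\{b\}$ residual $\varepsilon c_x$ at $\varepsilon$, and give $b$ residual $\varepsilon c_b$ at $2\varepsilon$. The total mass is $\Theta_T(1)$. In each group, the residuals at the two predictions are opposite and have magnitude at most $\varepsilon|c_b|$. Thus $\mathsf{smMC}\le k|c_b|\varepsilon^2$.

Put $\kappa=\min\{|c_a|,|c_b|\}$. Consider the function on $C$ with value $\kappa/|c_a|$ at $a$, value $-\kappa/|c_b|$ at $b$, and value 0 elsewhere. It is orthogonal to $c$, so it has the form $\langle w,x\rangle$. Types $a$ and $b$ have label 0 and masses $|c_a|$ and $|c_b|/2$. Lemma 3.1 gives $\mathsf{dEMM}\ge\kappa\varepsilon/2$. Normalizing completes the proof. ∎

*Proof of Theorem 2.4.* Choose a basis $B$ and $v=\sum_{x\in B}z_xx$ with $\|z\|_1=1$ and $\|v\|_1=1/H(T)$. Choose the sign of $v$ so that $\sigma:=\sum_xz_x\le0$. Then $\beta:=\sum_{z_x<0}|z_x|$ lies in $[1/2,1]$. Assign residuals as follows:

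- type $(x,0)$ gets $\varepsilon z_x$ at $\varepsilon$, for each $x\in B$;
- type $(x,1)$ gets $-\varepsilon z_x$ at $2\varepsilon$, for each $x\in B$;
- type $(0,1)$ gets $\varepsilon\sigma$ at $2\varepsilon$.

The new group is calibrated. An old group $i$ has residual $\varepsilon v_i$ at $\varepsilon$ and $-\varepsilon v_i$ at $2\varepsilon$. Hence $\mathsf{smMC}\le\varepsilon^2/H(T)$.

The negatives have mass $\beta$ at $\varepsilon$, and mass $(1-\beta-\sigma)/2=\beta/2$ at $2\varepsilon$. The positives have mass at most $\varepsilon/(1-2\varepsilon)\le1/2$. So the total mass lies in $[3/4,2]$.

Since $B$ is independent, there is $w'$ with $\langle w',x\rangle=\mathbf 1[z_x<0]$ on $B$. The functional $w=(w',-1)$ equals 1 on the negatives at $\varepsilon$, equals $-1$ on the negatives at $2\varepsilon$, and vanishes on all positives. Lemma 3.1 gives $\mathsf{dEMM}\ge\varepsilon\beta/2\ge\varepsilon/4$. Normalizing gives both bounds. ∎

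**Remark 3.3.** No other group-wise measure can avoid this loss, apart from a factor of $k$. To see this, allow individuals of type 0, who never need to move. Given $\mu$, form two distributions:

- $\mu_0$ keeps $x$ with probability $1/k$ and otherwise replaces it by 0;
- $\mu_1$ replaces $x$ by $x_ie_i$ for a uniformly random $i\in[k]$.

Group-wise measures agree on $\mu_0$ and $\mu_1$. We have $\mathsf{dEMM}(\mu_0)=\mathsf{dEMM}(\mu)/k$. The groups are disjoint under $\mu_1$, so Theorem 1.4 gives $\underline{\mathsf{dMC}}(\mu_1)\le2\,\mathsf{smMC}(\mu)/k$.

## 4 The Price of Keeping the Labels

We begin with a multigroup version of the exchange argument of [GSTT26]. For a finite measure $\mu$, let $R^\mu_x$ be the signed measure on $[0,1]$ that records the residual of type $x$. We write $\|\cdot\|_{\rm var}$ for the total variation norm.

**Lemma 4.1.**

(a) If $\mu$ has finitely many prediction values, with group residual $v_t$ at $t$, then $\overline{\mathsf{dMC}}(\mu)\le\sum_t\|v_t\|_T$.

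(b) For every finite measure $\mu$ and every multicalibrated finite measure $\nu$,
$$\underline{\mathsf{dMC}}(\mu)\le\chi\sum_{x\in T}\|R_x^\mu-R_x^\nu\|_{\rm var}.$$

*Proof.* For (a), fix $t$ and let $z_x$ be the net residual of type $x$ at $t$. Take $\theta$ from Lemma 3.2. Move a random fraction $\theta_x$ of this type's mass at $t$ to its own label mean. This ignores individual labels, costs $\theta_x|z_x|$, and creates no residual at the destination. The mass left at $t$ has group residual $v_t-\sum_x\theta_xz_xx=0$. Summing the costs over $t$ proves (a).

For (b), partition $[0,1]$ into finitely many intervals $I_t$ of length at most $\delta$, and round each to a point $t\in I_t$. Since $\sum_xR^\nu_x(I_t)x=0$, the rounded measure has
$$v_t=\sum_x(R^\mu_x-R^\nu_x)(I_t)\,x+\int_{p\in I_t}x\,(p-t)\,d\mu.$$
Apply (a) and the bound $\|x\|_T\le\chi$, then let $\delta\to0$. ∎

For the rest of the paper, fix a basis $B$ and a type $x^*$ attaining $\chi$:
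$$x^*=\sum_{x\in B}c_xx,\qquad\|c\|_1=\chi. \tag{5}$$

*Proof of Theorem 2.5.* Given a plan, apply Lemma 4.1(b) to the laws of $(x,q,y)$ and $(x,q,y')$. This gives
$$\underline{\mathsf{dMC}}(\mu)\le\mathbf E|p-q|+\chi\,\mathbf E|y-y'|.$$
Since $\chi\ge1$, the ratio is at most $\chi$. If $T$ is independent, then $\chi=1$ and we are done.

Otherwise, take a minimal dependent set, which has at least three elements. Solving its relation for the element whose coefficient is smallest in absolute value shows that $\chi\ge2$. In particular, $x^*\notin B$.

Fix $t\in(0,1)$. Give each $x\in B$ residual $-c_x$ at $t$, and place mass $1/(1-t)$ at $(x^*,t,0)$. Flipping the labels of type $x^*$ gives it residual 1, which achieves multicalibration by (5). Thus $\mathsf{dEMM}\le1/(1-t)$.

Now take a plan that keeps the labels, and let $r_x$ be the final total residual of type $x$. By (1) and (5), $r_x=-c_xr_{x^*}$ for all $x\in B$. Type $x^*$ has only negatives, so $r_{x^*}\le0$. Any type with $c_x\ne0$ has a single label, so $r_x$ is zero or has the sign of $-c_x$. This forces $r_{x^*}\ge0$.

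Hence all $r_x$ vanish. Since each type has a single label, $q=y$ almost everywhere, and the plan costs at least $\|c\|_1=\chi$. The ratio is at least $(1-t)\chi$ and is unaffected by normalization. Let $t\to0$. ∎

*Proof of Proposition 2.6.* (a) Given a basis, choose a nonsingular square submatrix of the matrix with those columns, using all the columns. Its determinant is a nonzero integer. By Cramer's rule and Hadamard's inequality, the entries of its inverse have magnitude at most $k^{k/2}$. Hence $H\le k^{k/2+1}$ and $\chi\le kH$.

Conversely, the columns of an invertible binary matrix $M$ form a basis in $T_k$. In this basis, $e_i\in T_k$ has coordinate vector $M^{-1}e_i$. Theorem 1.5 gives both lower bounds.

(b) The types are the edges of $K_{a,b}$, and the bases are its spanning trees. An edge is the alternating sum of the tree path joining its endpoints. The longest path between opposite sides has $2a-1$ edges, and it extends to a spanning tree.

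(c) Write types as triples in $\{0,\dots,a-1\}^3$. A linear functional takes the values $u_i+v_j+w_l$ on them, and we may normalize it so that $u_0=v_0=0$. Let $S$ consist of

- the triple $(0,0,0)$;
- the triples $(i,0,i)$ and $(0,i,i)$ for $1\le i\le a-1$;
- the triples $(i,i,i+1)$ for $1\le i\le a-2$.

The functional vanishes on $S$ exactly when $w_0=0$ and $u_i=v_i=-w_i=2^{i-1}u_1$ for all $i\ge1$. So $S\cup\{(1,0,0)\}$ spans all types and contains a basis. Applying the functional with $u_1=1$ shows that, in this basis, the coefficient of $(1,0,0)$ in $(a-1,0,0)$ is $2^{a-2}$. ∎

## 5 Upper Distance and Sample Complexity

### 5.1 Proof of Theorem 2.7

**Upper bound.** We combine Lemma 4.1 with the randomly shifted grid of [BGHN23]. Take a plan of cost $e$ and a width $\eta\in(0,1]$. Round $p$ and $q$ down on a common, uniformly shifted grid of width $\eta$, clipping at 0, to obtain $\hat p$ and $\hat q$. Fix a shift for which $\Pr[\hat p\ne\hat q]\le\mathbf E|p-q|/\eta$.

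By (1), the group residual of $(x,\hat p,y)$ at $t$ equals
$$v_t=\mathbf E\Big[x\Big((y-t)\mathbf 1[\hat p=t]-(y'-q)\mathbf 1[\hat q=t]\Big)\Big].$$
Sum the absolute value of the scalar factor over $t$. The result is at most $|y-y'|+\eta$ when $\hat p=\hat q$, and at most 2 otherwise. Lemma 4.1(a) gives
$$\overline{\mathsf{dMC}}(\mu)\le\eta+\chi\Big(\mathbf E|y-y'|+\eta+\frac{2\,\mathbf E|p-q|}\eta\Big)\le2\chi\Big(\eta+\frac e\eta\Big).$$
Take the infimum over plans and then over $\eta$.

**Lower bound.** We amplify the almost balanced PLD of [GSTT26] using (5). Put $\varepsilon'=\varepsilon/(1+2\varepsilon)\in[\varepsilon/2,\varepsilon]$, and define a measure as follows:

- type $(x^*,1)$ has mass 1 at $1/2-\varepsilon$, with a uniform label;
- type $(0,1)$ has mass 1 at $1/2+\varepsilon$, with a uniform label;
- each type $(x,0)$ with $x\in B$ gets residual $-\varepsilon'c_x$ at $1/2$.

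The total mass is $2+2\chi\varepsilon'\in[2,3]$.

Move positives of mass $2\varepsilon'$ from the first type to $1/2$, and do the same with negatives of mass $2\varepsilon'$ from the second. The mass left behind is calibrated. The group residual at $1/2$ is
$$\varepsilon'\Big((x^*,1)-(0,1)-\sum_xc_x(x,0)\Big)=0.$$
The cost is at most $4\varepsilon^2$.

If instead $q$ is a randomized function of type and prediction, then within the new group the label remains uniform and independent of the type and of $q$. Calibration on this group forces $q=1/2$ there, so both of its types have residual 0. By independence of $B$, each type $(x,0)$ then has total residual 0. Each has a single label, so $q=y$ on these types, at cost $\chi\varepsilon'$. Normalizing gives the two bounds. ∎

### 5.2 Proof of Theorem 2.8

We need a stability estimate that treats adding and deleting mass differently.

**Lemma 5.1.** For finite measures $\mu_1,\mu_2$,
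$$\underline{\mathsf{dMC}}(\mu_1)\le\underline{\mathsf{dMC}}(\mu_2)+|\mu_1|-|\mu_2|+(\chi+1)\,|(\mu_2-\mu_1)_+|.$$

*Proof.* Let $\rho=\mu_1\wedge\mu_2$. Restrict a label-preserving plan for $\mu_2$ to $\rho$. The output differs from a multicalibrated measure by the deletion of mass $|(\mu_2-\mu_1)_+|$. Lemma 4.1(b) therefore gives
$$\underline{\mathsf{dMC}}(\rho)\le\underline{\mathsf{dMC}}(\mu_2)+\chi\,|(\mu_2-\mu_1)_+|.$$
Adding $\mu_1-\rho$ costs at most its mass, which is $|\mu_1|-|\mu_2|+|(\mu_2-\mu_1)_+|$. ∎

**Upper bound.** Index the at most $2|T|$ pairs $(x,y)$ of positive probability by $j$. Let $m_j$ and $\hat m_j$ be their true and empirical masses. Let $\tilde\mu$ have the masses $\hat m_j$ and the true conditional laws of $p$.

The empirical law of $r$ samples in $[0,1]$ has expected earth mover's error at most $1/(2\sqrt r)$. This follows by integrating the standard deviation of the empirical distribution function. Conditioning on the counts gives
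$$\mathbf E\,\big|\underline{\mathsf{dMC}}(\hat\mu)-\underline{\mathsf{dMC}}(\tilde\mu)\big|\le\mathbf E\sum_j\frac{\sqrt{\hat m_j}}{2\sqrt n}\le\sqrt{|T|/n}. \tag{6}$$

Let $Q=\sum_j(\hat m_j-m_j)^2/m_j$, so that $\mathbf EQ\le2|T|/n$. For $\delta\in(0,1]$, apply Lemma 5.1 to the pairs $(\tilde\mu,(1-\delta)\mu)$ and $((1+\delta)\mu,\tilde\mu)$. Since $(a-\delta m)_+\le a^2/(4\delta m)$, in both cases the positive part has mass at most $Q/(4\delta)$. Homogeneity and $\chi\ge1$ give
$$\big|\underline{\mathsf{dMC}}(\tilde\mu)-\underline{\mathsf{dMC}}(\mu)\big|\le\delta+\frac{\chi Q}{2\delta}.$$
Take expectations, set $\delta=\sqrt{\chi|T|/n}$, and add (6). If this $\delta$ exceeds 1, the claim is trivial.

**Lower bound.** Since $T$ is dependent, $x^*\notin B$ in (5). Define $\mu_\delta$ with all predictions equal to $1/2$:

- type $x^*$ has mass $1-\delta$ and label 1;
- each $x\in B$ has mass $|c_x|$ and label $\mathbf 1[c_x<0]$.

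By (5), $\mu_0$ is multicalibrated. To bound the distance of $\mu_\delta$, let
$$f(q,y)=(y-q)\min\Big\{1,\frac1{2(1-q)}\Big\},$$
where the minimum is 1 at $q=1$. This function is 2-Lipschitz in the $\ell_1$ metric and is at most $1/2$ everywhere.

Take any plan for $\mu_\delta$, and let $r_x$ be the final integral of $f$ over type $x$. Then $r_{x^*}\le(1-\delta)/2$, and (1) gives $r_x=-c_xr_{x^*}$ for $x\in B$. Thus the integral of $-\operatorname{sign}(c_x)f$ over type $x$ falls from $|c_x|/2$ to at most $(1-\delta)|c_x|/2$. The plan must pay at least $\delta|c_x|/4$ on this type, and at least $\delta\chi/4$ in total.

The total mass is at most $2\chi$. After normalization, $\mathsf{dEMM}(\mu_\delta)\ge\delta/8$. Set $\delta=8\varepsilon$.

The normalized $\mu_0$ and $\mu_\delta$ agree conditionally on whether the type is $x^*$. The probability of that event is $\pi=1/(\chi+1)$ under $\mu_0$, and it differs from $\pi$ by at most $\delta\pi$ under $\mu_\delta$. Therefore
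$$\mathrm{KL}(\mu_\delta\,\|\,\mu_0)\le\frac{(\delta\pi)^2}{\pi(1-\pi)}=\frac{64\varepsilon^2}\chi .$$
By Pinsker's inequality, distinguishing them with success probability $2/3$ requires $\Omega(\chi/\varepsilon^2)$ samples. ∎
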